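# THE PRICE OF ASYMMETRY IN DERIVATIVE-FREE DESCENT METHODS FOR NEARLY SYMMETRIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a system of equations has a symmetric Jacobian, one finite difference gives a descent direction for the residual. The Fletcher-Reeves-type method of Li and Wang rests on this fact. We determine what is lost when symmetry is relaxed. Let the singular values of the Jacobian lie in $[1,\kappa]$, where $\kappa\ge2$, and let at most $2r$ singular values of its skew-symmetric part exceed $\alpha<1$. For affine equations of unrestricted dimension, reducing the residual by a factor $\varepsilon\le1/2$ takes
$$\Theta\Big(\frac{\kappa r}{\sqrt{1-\alpha^2}}+\frac{\kappa\log(1/\varepsilon)}{1-\alpha^2}\Big)$$
evaluations in the worst case. For $r\ge1$, the first term is already the cost of one descent direction whose quality is independent of the dimension. The constants are absolute, and the lower bounds hold for all randomized methods. For nonlinear equations with a bounded level set and a Lipschitz Jacobian in this class, we obtain a globally and linearly convergent descent method. We also show that affine equations which become symmetric after an unknown row scaling can be solved with $O(\sqrt n)$ randomized evaluations, for fixed accuracy and fixed condition numbers of the matrix and the scaling.

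*Mathematics Subject Classification.* Primary: 65H10; Secondary: 65F10, 65Y20.

*Key words and phrases.* Nearly symmetric equations, derivative-free method, descent direction, lower bound, GMRES.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and suppose that
$$F(x)=0\tag{1}$$
must be solved from values of $F$ alone. Put $f(x)=\frac12\|F(x)\|^2$. Finite differences approximate products with $F'(x)$, whereas $\nabla f(x)=F'(x)^TF(x)$ involves the transpose.

The difficulty disappears if $F'(x)$ is symmetric, because $(F(x+\lambda F(x))-F(x))/\lambda$ then tends to $\nabla f(x)$. Gu, Li, Qi and Zhou [13] used this to build a norm descent BFGS method. Li and Wang [15] combined it with a modified Fletcher-Reeves formula and obtained a globally convergent matrix-free method. Each of their trial directions costs one difference, whatever the dimension and the conditioning. Su, Zhang and Zhao [22] have since proved dimension-free evaluation bounds for uniformly nonsingular symmetric equations.

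Without symmetry, much less is possible. Dereziński, Epperly and Meyer [9] showed that randomized methods without the transpose need $\Omega(n)$ products, even for orthogonal linear systems. They also proved the lower bound $\Omega(\kappa\log(1/\varepsilon))$ for symmetric systems of condition number $\kappa$. See [4, 14] for other work on transpose-free computation.

Two kinds of near symmetry have been studied between these extremes. The first is a skew-symmetric part of small norm. Simoncini and Szyld [21] gave conditions under which GMRES [19] makes progress within a few steps. Chen and Greif [5], using the spectral sets of Crouzeix and Greenbaum [8], proved dimension-independent convergence when the norm of the skew-symmetric part is below the smallest singular value of the matrix. The second kind is a skew-symmetric part of small rank. The methods of Beckermann and Reichel [1] and of Embree, Sifuentes, Soodhalter, Szyld and Xue [11] exploit a factorization of that part, which a derivative-free method does not have. GMRES bounds that remove outlying eigenvalues, such as [3], have constants that depend on the individual matrix. To our knowledge, the optimal cost was not known for either kind.

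We treat both kinds together. Let the Jacobian have singular values in $[1,\kappa]$ with $\kappa\ge2$, and let at most $2r$ singular values of its skew-symmetric part exceed $\alpha<1$. Write $\eta=\sqrt{1-\alpha^2}$. For affine equations of unrestricted dimension, Theorem 4.4 shows that a residual reduction by $\varepsilon\le1/2$ costs
$$\Theta\big(\kappa r/\eta+\kappa\log(1/\varepsilon)/\eta^2\big)$$
evaluations. For $r\ge1$, one descent direction of dimension-independent quality costs $\Theta(\kappa r/\eta)$.

Thus the constant cost per direction in [15] is lost when a single equation is altered. On the other hand, the rank is paid for only once: it does not multiply $\log(1/\varepsilon)$. The upper bounds come from a GMRES estimate that needs neither normality nor an invertible symmetric part.

Section 2 describes a descent method for (1). Section 3 proves the GMRES estimate and the convergence of the method. Section 4 gives the matching lower bounds, and Section 5 treats equations with an unknown scaling. Arithmetic is exact throughout, only evaluations are counted, and constants are not optimized.

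## 2. Algorithm

We begin with the class of Jacobians. Norms are Euclidean or spectral. For $\kappa\ge1$, $0\le\alpha<1$ and an integer $r\ge0$, let $\mathcal J(\kappa,\alpha,r)$ consist of the real square matrices $J$, of any order, such that
$$\|J\|\le\kappa,\qquad\|J^{-1}\|\le1,\qquad \tfrac12(J-J^T)\text{ has at most }2r\text{ singular values above }\alpha .$$
The Hermitian matrix $\operatorname{Im}J=(J-J^T)/(2i)$ has a spectrum symmetric about zero. So the last condition says that $\operatorname{Im}J$ has at most $r$ eigenvalues above $\alpha$. We always write $\eta=\sqrt{1-\alpha^2}$, and we note that $\alpha\ge1-\eta^2$.

For a matrix $J$ and a unit vector $b$, put $\mathcal K_m=\operatorname{span}\{b,Jb,\dots,J^{m-1}b\}$. For $z\in\mathbb C$, using complex polynomials and spans, define
$$\rho_m(z)=\min\{\|q(J)b\|:\deg q\le m,\ q(z)=1\}=\operatorname{dist}(b,(J-z)\mathcal K_m).\tag{2}$$
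For real data, $\rho_m(0)$ is attained by a real polynomial. It is the residual norm after $m$ steps of GMRES for $Jx=b$.

The direction is computed by finite-difference GMRES.

**Procedure 1.** Given $x$ with $F(x)\ne0$, $\lambda>0$ and an integer $m$, set $v_1=F(x)/\|F(x)\|$. For $j=1,\dots,m$, compute
$$y_j=\big(F(x+\lambda v_j)-F(x)\big)/\lambda ,$$
and let $v_{j+1}$ be the normalized component of $y_j$ orthogonal to $v_1,\dots,v_j$. Leave the loop if this component vanishes. Return $d(x,\lambda)=\sum_jc_jv_j$, where the $c_j$ minimize $\|F(x)+\sum_jc_jy_j\|$.

As in [13, 15], one parameter serves as both difference increment and trial steplength.

**Algorithm 1.**

**Step 0.** Choose $x_0$, $\sigma>0$ and $m$. Set $k=0$.

**Step 1.** Stop if $F(x_k)=0$. Otherwise let $\lambda_k$ be the first of $\lambda=1,\frac12,\frac14,\dots$ for which $d=d(x_k,\lambda)$ satisfies
$$f(x_k+\lambda d)\le f(x_k)-\sigma\|\lambda F(x_k)\|^2-\sigma\|\lambda d\|^2.\tag{3}$$

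**Step 2.** Set $x_{k+1}=x_k+\lambda_kd(x_k,\lambda_k)$, increase $k$ by one and return to Step 1.

This is an inexact Newton scheme of a familiar kind [2, 10]. The questions are how large $m$ must be, and whether any other procedure can use fewer evaluations.

## 3. Global convergence

We first bound $\rho_m$ on the short arc
$$\Gamma=\{i(1-\eta)e^{i\theta}:|\theta|\le\eta/4\},$$
and then carry the bound to the origin. Controlling low-rank perturbations by logarithms of volumes is in the spirit of Nevanlinna [17]. The Laplacian used below is the standard curvature of a holomorphic family of subspaces; compare [7].

**Lemma 3.1.** *Let $\eta\le1/4$ and $z_0\in\Gamma$. Let $J$ be a complex matrix with $\|J\|\le\kappa$ and $\|(J-z_0)^{-1}\|\le1/\eta$. Suppose that there is a subspace $X$ of codimension at most $r$ such that*
$$\|Jx\|\ge\|x\|,\qquad\operatorname{Im}(x^*Jx)\le\alpha\|x\|^2\qquad(x\in X).$$
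*Then, for every unit vector $b$ and every $m\ge1$,*
$$\rho_m(z_0)\le\exp\big(5(r+1)-c_0\eta m/\kappa\big),\qquad c_0=\frac{\sinh\pi}{5\sqrt2\,\sinh5\pi}.$$

**Proof.** If $\dim\mathcal K_{m+1}\le m$, then $\mathcal K_m$ is invariant and $\rho_m(z_0)=0$. So assume $\dim\mathcal K_{m+1}=m+1$. Then $J-z$ is injective on $\mathcal K_m$ for every $z$. Let $\operatorname{vol}(M|W)$ denote the product of the singular values of the restriction of $M$ to a subspace $W$.

The vectors $b,(J-z)b,\dots,(J-z)J^{m-1}b$ arise from $b,Jb,\dots,J^mb$ by a unit triangular transformation. The volume they span is therefore independent of $z$. By (2), so is the product
$$\rho_m(z)\operatorname{vol}\big((J-z)|\mathcal K_m\big).\tag{4}$$

Put $V=\mathcal K_m\cap X$ and $u(z)=\log\operatorname{vol}((J-z)|V)$, with $u=0$ if $V=\{0\}$. The matrix $M_z=(J-z)(J-z_0)^{-1}$ has norm at most $1+|z-z_0|/\eta$, and $V$ has codimension at most $r$ in $\mathcal K_m$. Hence (4) and Hadamard's inequality give
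$$\frac{\rho_m(z_0)}{\rho_m(z)}=\operatorname{vol}\big(M_z|(J-z_0)\mathcal K_m\big)\le\Big(1+\frac{|z-z_0|}{\eta}\Big)^re^{u(z)-u(z_0)}.$$

Write $z=i\alpha+\eta\zeta$ with $\zeta=\xi+i\tau$. The point $\zeta_0$ corresponding to $z_0$ satisfies $|\xi_0|\le1/4$ and $-2\le\tau_0\le0$. Define
$$w(\zeta)=u(z)-u(z_0)-\log\rho_m(z_0),$$
so that $w(\zeta_0)=-\log\rho_m(z_0)$. The choices $q(t)=1$ and $q(t)=(t/z)^m$ in (2) give $\rho_m(z)\le\min\{1,(\kappa/|z|)^m\}$. Therefore
$$w(\zeta)+r\log(1+|\zeta-\zeta_0|)\ge m\log^+(|z|/\kappa).\tag{5}$$

Next we show that $w$ is nearly harmonic, with an error independent of $m$. Let the columns of $Y$ be an orthonormal basis of $V$. Put $B=(J-z)Y$, and let $P$ be the orthogonal projector onto the range of $B$. Differentiating $u=\frac12\log\det B^*B$ gives
$$\Delta u=2\operatorname{tr}\big[(B^*B)^{-1}Y^*(I-P)Y\big].$$
The ranges of $Y$ and $B$ lie in $\mathcal K_{m+1}$, and the latter has codimension at most $r+1$ there. So $Y^*(I-P)Y$ has rank at most $r+1$ and norm at most one. It follows that
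$$\Delta_\zeta w\le2(r+1)\eta^2/\sigma_{\min}(B)^2.$$

For a unit vector $x\in X$ we have $\|(J-z)x\|\ge\operatorname{Im}z-\alpha=\eta\tau$. For real $y\ge0$ we also have
$$\|(J-iy)x\|^2\ge1-2\alpha y+y^2\ge\eta^2 .$$
Since $\alpha\ge3\eta$, this gives $\|(J-z)x\|\ge\eta/2$ on the rectangle $\mathcal R=\{|\xi|\le\frac12,\ -3\le\tau\le2\}$. Thus
$$\Delta w\le2(r+1)/\tau^2\quad(\tau>0),\qquad\Delta w\le8(r+1)\quad\text{on }\mathcal R.\tag{6}$$

We now apply the minimum principle twice. By (5) and (6), the function
$$w_1=w+r\log(5|\zeta|)+2(r+1)\log\tau$$
is superharmonic and at least $m\log^+(|z|/\kappa)$ for $\tau\ge1$. Consider the half-disc $|\zeta-i|\le R$, $\tau\ge1$, where $R=5\kappa/\eta$. On its curved side $|z|\ge3\kappa$, so $w_1\ge m$ there. On its diameter $w_1\ge0$. Hence $w_1\ge m(\tau-1)/R$ in the half-disc. In particular,
$$w\ge m/R-4(r+1)\quad\text{on the top side of }\mathcal R.$$

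The function $w_2=w+(r+1)(5-4\xi^2)$ is superharmonic on $\mathcal R$ by (6) and nonnegative there by (5). It is at least $m/R$ on the top side. Therefore
$$w_2\ge\frac mR\,\cos(\pi\xi)\,\frac{\sinh\pi(\tau+3)}{\sinh5\pi}\quad\text{on }\mathcal R.$$
Evaluation at $\zeta_0$ proves the lemma. ∎

The next theorem contains both upper bounds. Part (i) uses a finite-dimensional form of the analytic model of a left-invertible operator; see Shimorin [20].

**Theorem 3.2.** *There are absolute constants $c_1,C_1>0$ such that the following hold for all $J\in\mathcal J(\kappa,\alpha,r)$ and all unit vectors $b$.*

(i) *For every $m\ge1$, $\ \rho_m(0)\le2\exp(\eta r-c_1\eta^2m/\kappa)$.*

(ii) *If $m\ge C_1\kappa(r+1)/\eta$, then $\rho_m(0)^2\le1-\eta/8$.*

**Proof.** The class grows with $\alpha$. Replacing $\eta$ by $\min\{\eta,1/4\}\ge\eta/4$, we may assume $\eta\le1/4$, provided that we prove (ii) with $\eta/2$ in place of $\eta/8$. We may also assume $\dim\mathcal K_{m+1}=m+1$, since otherwise $\rho_m(0)=0$.

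For $|z|<1$ we have $\|(J-z)^{-1}\|\le1/(1-|z|)$. So Lemma 3.1 applies at every point of $\Gamma$, with $X$ the spectral subspace of $\operatorname{Im}J$ for the eigenvalues at most $\alpha$.

(i) Let $\nu\in\mathcal K_{m+1}$ be a unit vector orthogonal to $J\mathcal K_m$. The operator $T=J^{-1}(I-\nu\nu^*)$ maps $\mathcal K_{m+1}$ into $\mathcal K_m$. For $x\in\mathcal K_{m+1}$, define
$$\varphi_x(z)=\sum_{j\ge0}(\nu^*T^jx)z^j .$$
Iterating $\|x\|^2\ge|\nu^*x|^2+\|Tx\|^2$ shows that $\|\varphi_x\|_{H^2}\le\|x\|$, where $H^2$ is the Hardy space of the unit disc. For $x\in\mathcal K_m$ we have $\nu^*Jx=0$ and $TJx=x$, so $\varphi_{Jx}=z\varphi_x$. Hence $\varphi=\varphi_b$ satisfies
$$|\varphi(0)|=\rho_m(0),\qquad\|q\varphi\|_{H^2}\le\|q(J)b\|\quad(\deg q\le m).$$
Evaluation at a point $z_0\in\Gamma$ has norm at most $\eta^{-1/2}$ on $H^2$. Thus $|\varphi(z_0)|\le\eta^{-1/2}\rho_m(z_0)$.

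The value $\log|\varphi(0)|$ is at most the mean of $\log|\varphi|$ over the circle $|z|=1-\eta$. The arc $\Gamma$ is a fraction $\eta/(4\pi)$ of this circle. The rest contributes at most $1/2$, because $\log|\varphi|\le|\varphi|^2/2$ and $\|\varphi\|_{H^2}\le1$. Lemma 3.1 now gives
$$\log\rho_m(0)\le\frac12+\frac{\eta}{4\pi}\Big(5(r+1)+\frac12\log\frac1\eta-\frac{c_0\eta m}\kappa\Big)\le\log2+\eta r-\frac{c_0\eta^2m}{4\pi\kappa}.$$

(ii) Put $z_0=i(1-\eta)$, $z_1=i(1-2\eta)$ and $a_j=(J-z_j)^{-1}b$ for $j=0,1$. The resolvent identity gives $\|a_1\|\le\frac32\|a_0\|$.

Apply Lemma 3.1 at $z_0$, with $r+1$ in place of $r$, to the matrix $J\oplus(z_1)$, the subspace $X\oplus0$ and the unit vector $(a_1/\|a_1\|,1)/\sqrt2$. If $C_1$ is large enough, the resulting bound is at most $1/20$. We obtain a polynomial $s$ of degree at most $m$ with
$$s(z_0)=1,\qquad\frac{\|s(J)a_1\|}{\|a_1\|}+|s(z_1)|\le\frac1{10}.$$
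The polynomial
$$q(z)=\frac{z_0-z_1}{1-s(z_1)}\cdot\frac{s(z)-s(z_1)}{z-z_1}$$
then satisfies $q(z_0)=1$ and
$$\delta:=\|q(J)b\|\le\eta\|a_1\|/9\le\eta\|a_0\|/6.\tag{7}$$

Write $q(J)b=b+(J-z_0)y$ with $y\in\mathcal K_m$, and put $t=\|Jy\|\ge\|y\|$. The projection of $b$ onto $J\mathcal K_m$ has length $\beta=(1-\rho_m(0)^2)^{1/2}$. Hence
$$1-2\beta t+t^2\le\|b+Jy\|^2\le\big((1-\eta)t+\delta\big)^2\le(1-\eta)t^2+\delta^2/\eta .$$
Suppose that $\beta^2\le\eta/2$. Since $1-2\beta t\ge-\beta^2t^2$, we get $t\le\sqrt2\,\delta/\eta$. But $a_0=(J-z_0)^{-1}q(J)b-y$, so $\|a_0\|\le(1+\sqrt2)\delta/\eta$. As $a_0\ne0$, this contradicts (7). Therefore $\beta^2>\eta/2$. ∎

We return to the nonlinear equation. The first two conditions below are those of [15]. The third replaces symmetry. Unlike symmetry, it includes uniform nonsingularity.

**Assumption 1.**

1. The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.
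2. $F'$ has a Lipschitz constant $L$ on a neighborhood of $\Omega$.
3. $F'(x)\in\mathcal J(\kappa,\alpha,r)$ for all $x\in\Omega$.

**Theorem 3.3.** *Under Assumption 1, Algorithm 1 with $m=\lceil4C_1\kappa(r+1)/\eta\rceil$ is well defined, and the number of trials in Step 1 is bounded independently of $k$. Either it stops at a solution of (1), or $f(x_k)\to0$ Q-linearly and $x_k$ converges R-linearly to a solution.*

**Proof.** Let $x\in\Omega$ with $F(x)\ne0$, and put $J=F'(x)$. Since $\Omega$ is compact, every smallness condition on $\lambda$ below is uniform in $x$.

Following Brown [2], set $E=\sum_j(y_j-Jv_j)v_j^T$. Then $(J+E)v_j=y_j$, so Procedure 1 is exact GMRES for $(J+E)d=-F(x)$. For small $\lambda$,
$$\|E\|\le\tfrac12\sqrt m\,L\lambda\le\delta:=\eta^2/128 .$$
Since $1-\alpha\ge\eta^2/2$, we have $(\alpha+\delta)/(1-\delta)\le1-\eta^2/4$. Weyl's inequalities therefore give
$$(J+E)/(1-\delta)\in\mathcal J\big(2\kappa,\sqrt{1-\eta^2/4},\,r\big).$$
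By Theorem 3.2(ii), $d=d(x,\lambda)$ satisfies $\|F(x)+(J+E)d\|\le(1-\eta/32)\|F(x)\|$. Also $\|d\|\le2\|F(x)\|$, because $(J+E)d$ is an orthogonal projection of $-F(x)$. Hence $\|F(x)+Jd\|\le(1-\eta/64)\|F(x)\|$. For small $\lambda$, Taylor's formula gives
$$\|F(x+\lambda d)\|\le\big(1-\lambda\eta/64+2L\lambda^2\|F(x_0)\|\big)\|F(x)\|.$$

The two terms subtracted in (3) total at most $5\sigma\lambda^2\|F(x)\|^2$. So there is $\bar\lambda\in(0,1]$, independent of $x$, such that (3) holds for all $\lambda\le\bar\lambda$. Thus $\lambda_k\ge\bar\lambda/2$, and (3) yields
$$f(x_{k+1})\le(1-\sigma\bar\lambda^2/2)f(x_k),\qquad\|x_{k+1}-x_k\|^2\le f(x_k)/\sigma .$$
The assertions follow. ∎

## 4. Lower bounds

This section shows, on two test problems, that no method improves the order of Theorem 3.2(i), or that of Theorem 3.2(ii) when $r\ge1$. Let $\kappa\ge2$ and
$$F(x)=Jx-b,\qquad J\in\mathcal J(\kappa,\alpha,r),\qquad\|b\|=1,\qquad x_0=0 .$$
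These maps satisfy Assumption 1, so the lower bounds also apply to the nonlinear class.

A *method with $N$ evaluations* is given $n,\kappa,\alpha,r$ and $b$. It evaluates $F$ at $N$ adaptively chosen points and returns a vector $d$. Its rules may be any measurable, possibly randomized, rules. We use two measures of cost.

- $N_\varepsilon$ is the least $N$ for which some method achieves $\|F(d)\|\le\varepsilon$ with probability at least $1/2$, for all $n$, $J$ and $b$.
- $N_{\rm des}$ is the least $N$ for which there are a method and a number $\gamma>0$ such that $\nabla f(0)^Td<-\gamma\|d\|$ with probability at least $1/2$, for all $n$, $J$ and $b$.

The number $\gamma$ may depend on $\kappa,\alpha,r$ but not on $n$. This excludes a random direction, whose descent is negligible in high dimension. For symmetric $J$, the direction $d=Jb$ of [13, 15] shows that one evaluation suffices.

The first lemma reduces arbitrary methods to Krylov methods. The idea of simulating adaptive queries by Krylov sequences of Gaussian vectors comes from [6]; see also [9]. Here the added coordinates must not increase the asymmetry.

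**Lemma 4.1.** *Let $A\in\mathcal J(\kappa,\alpha,r)$, let $v$ be a real unit vector, and let $\rho$ be the value of $\rho_{N+1}(0)$ for $(A,v)$. Then $N_\varepsilon>N$ for every $\varepsilon<\rho$. If $\rho=1$, then also $N_{\rm des}>N$.*

**Proof.** Let $A$ have order $p$, and let $\Theta$ be diagonal of order $N+2$ with distinct entries in $[1,2]$. Put
$$J_0=A\oplus(\Theta\otimes I_\ell),\qquad J=QJ_0Q^T,\qquad b=Q(v,0),$$
where $Q$ is a uniformly distributed orthogonal matrix. Then $J\in\mathcal J(\kappa,\alpha,r)$. We identify $\mathbb R^p$ with $\mathbb R^p\oplus0$.

Fix a method with $N$ evaluations and condition on its own randomness. Denote its queries by $x_1,\dots,x_N$ and its output by $x_{N+1}=d$. Put $W_t=\operatorname{span}\{b,x_1,Jx_1,\dots,x_t,Jx_t\}$ and $U_t=Q^TW_t$.

Reveal $Q$ one vector at a time: first $Q^Tx_{t+1}$, and then the image under $Q$ of $J_0Q^Tx_{t+1}$. By invariance of Haar measure, $Q$ remains uniform among the orthogonal matrices that agree with what has been revealed. So $Q^T$ maps the component of $x_{t+1}$ orthogonal to $W_t$, if it is nonzero, to a uniformly distributed direction in $U_t^\perp$. We may generate this direction by projecting a fresh standard Gaussian vector $g_{t+1}$ onto $U_t^\perp$. Thus $Q^Tx_{t+1}\in U_t+\operatorname{span}\{g_{t+1}\}$.

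Let
$$G=\operatorname{span}\{J_0^kg_j:0\le k\le N+1,\ 1\le j\le N+1\}.$$
Induction on $t$ gives
$$Q^Td=y+w,\qquad y\in\operatorname{span}\{v,Av,\dots,A^Nv\},\qquad w\in G,\quad J_0w\in G.$$

Let $\ell\to\infty$. By the law of large numbers, the Gram matrix of the vectors $\ell^{-1/2}J_0^kg_j$ converges in probability to a block diagonal matrix with blocks $(\operatorname{tr}\Theta^{k+k'})_{k,k'}$. These blocks are positive definite, since $\Theta$ has $N+2$ distinct entries. The components of the same vectors in $\mathbb R^p$ tend to zero.

Hence, for any $\delta\in(0,1)$ and large $\ell$, the following holds with probability above $1/2$: the cosine of every angle between $G$ and $\mathbb R^p$ is at most $\delta$. On this event,
$$\|F(d)\|=\|(v-Ay)-J_0w\|\ge\sqrt{1-\delta^2}\,\rho,\qquad\|d\|\ge\sqrt{1-\delta^2}\,\|w\|.$$
If $\rho=1$, then $v^TAy=0$, and so
$$-\nabla f(0)^Td=b^TJd=(A^Tv)^Tw\le\kappa\delta\|w\|\le\frac{\kappa\delta}{\sqrt{1-\delta^2}}\|d\| .$$
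Choose $\delta$ small in terms of $\varepsilon/\rho$ or $\gamma/\kappa$. By averaging, there is a fixed $Q$ on which the method fails with probability above $1/2$. ∎

The constructions use two standard facts about polynomials of degree at most $m$.

First, if $0<a<a'$ and $|s|\le1$ on $[-a',-a]\cup[a,a']$, then
$$|s(z)|\le\exp\Big(m\sqrt{\frac{|z^2-a^2|}{a'^2-a^2}}\Big).\tag{8}$$
This follows from the Bernstein-Walsh inequality $|s|\le e^{mg}$, where $g$ is the Green function of the complement with pole at infinity [18]. Indeed, $g=\log|u+\sqrt{1+u^2}|\le|u|$ with $u^2=(a^2-z^2)/(a'^2-a^2)$, on the branch for which $g\ge0$.

Second, let $Z$ be an infinite compact set, and let a linear functional $\Lambda$ satisfy $|\Lambda(s)|\le B\max_Z|s|$. Then there is a finite representation
$$\Lambda(s)=\sum_jw_js(z_j),\qquad z_j\in Z,\qquad\sum_j|w_j|\le B,\tag{9}$$
with real weights in the real case. The reason is that the dual unit ball is the convex hull of the unimodular multiples of point evaluations.

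**Problem 1.** Let $r\ge1$, and choose
$$h=2r\quad\text{if }\eta>1/8,\qquad h=4\lfloor r/(8\eta)\rfloor\quad\text{if }\eta\le1/8 .$$
In both cases $h-1\ge r/(8\eta)$. Define an orthogonal matrix $U$ of order $h$ by $Ue_j=e_{j+1}$ for $j<h$ and $Ue_h=-e_1$. Cyclic shifts are the classical example of GMRES stagnation [16]. We lengthen the stagnation by a factor of order $\kappa$ while changing the skew-symmetric part only by rank two.

If $\kappa<36$, take $A=A_0=U$ and $\omega=0$. Otherwise put
$$m=\lfloor(h-1)\kappa/36\rfloor,\qquad Z=\{x\in\mathbb R:9\le|x|\le\kappa/2\}.$$
Let $\Lambda(s)$ be the coefficient of $z^{h-2}$ in $s$. By (8) and Cauchy's estimate on $|z|=9$,
$$|\Lambda(s)|\le9^{2-h}e^{36m/\kappa}\max_Z|s|\le3^{3-h}\max_Z|s| .$$
Take real nodes and weights as in (9), and put $\omega=\sum_j|w_j|\le3^{3-h}$. Define
$$\Sigma=\operatorname{diag}(z_j),\qquad p_j=\sqrt{|w_j|},\qquad q_j=\operatorname{sign}(w_j)\sqrt{|w_j|},$$
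$$A_0=\begin{pmatrix}U&e_1q^T\\ pe_1^T&\Sigma\end{pmatrix},\qquad A=\frac{A_0}{1-\omega/8}.$$

**Lemma 4.2.** *The matrix $A$ belongs to $\mathcal J(\kappa,\alpha,r)$. For $(A,e_1)$ we have $\rho_M(0)=1$ for some integer $M\ge(h-1)\kappa/36\ge\kappa r/(288\eta)$.*

**Proof.** If $\kappa<36$, we may take $M=h-1$, and the bounds on $\|A\|$ and $\|A^{-1}\|$ are clear.

Let $\kappa\ge36$. Separating the first coordinate, write
$$A_0=\begin{pmatrix}0&c^T\\ a&B\end{pmatrix}.$$
Here $B$ is the direct sum of a nilpotent shift and $\Sigma$. For $0\le k\le m$,
$$c^TB^ka=-\delta_{k,h-2}+\sum_jw_jz_j^k=0,$$
where $\delta_{k,h-2}$ is the Kronecker symbol. By induction, $A_0^ke_1=(0,B^{k-1}a)$ for $1\le k\le m+2$. These vectors are orthogonal to $e_1$, so we may take $M=m+2$.

We have $\|p\|^2=\|q\|^2=\omega\le3$, and hence $\|A\|\le\frac85(\kappa/2+\sqrt3)\le\kappa$. Let $x$ be a unit vector whose blocks corresponding to $U$ and $\Sigma$ have norms $s$ and $t$. The Cauchy-Schwarz inequality gives
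$$\|A_0x\|\ge s(s-\sqrt\omega\,t)+t(9t-\sqrt\omega\,s)=1+8t^2-2\sqrt\omega\,st\ge1-\omega/8 .$$
Thus $\|A^{-1}\|\le1$.

It remains to check the asymmetry, for either range of $\kappa$. The skew-symmetric part of $A_0$ is that of $U\oplus0$ plus $\frac12(e_1g^T-ge_1^T)$, where $g=(0,q-p)$. The second term is absent if $\kappa<36$.

Suppose that $\eta>1/8$. The range of the skew-symmetric part lies in $\mathbb R^h+\operatorname{span}\{g\}$. Its rank is even, hence at most $h=2r$.

Suppose that $\eta\le1/8$, so that $4r\le h\le r/(2\eta)$. The eigenvalues of $U$ are the $h$-th roots of $-1$, and $4$ divides $h$. So $\operatorname{Im}U$ has the eigenvalues $\cos(\pi/h),\cos(3\pi/h),\dots,\cos((h-1)\pi/h)$, each twice. The rank-two term contributes a Hermitian matrix with at most one positive eigenvalue. By Weyl's inequalities, the $(r+1)$-st largest eigenvalue of $\operatorname{Im}A_0$ is at most
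$$\cos\frac{\pi r}{2h}\le1-\frac{r^2}{h^2}\le1-\eta^2-\frac\omega8\le\alpha\Big(1-\frac\omega8\Big).$$
Here we used $\eta^2\le r^2/(4h^2)$ and $\omega/8\le3^{3-h}/8\le3/(4h^2)$ for $h\ge4$. This proves that $A\in\mathcal J(\kappa,\alpha,r)$. ∎

**Problem 2.** Put
$$Z_0=\{z:|z|=1,\ |\operatorname{Im}z|\le\alpha\},\qquad Z=Z_0\cup[-\kappa,-1]\cup[1,\kappa].$$
Let $A$ be a direct sum of blocks
$$\begin{pmatrix}\operatorname{Re}z_j&-\operatorname{Im}z_j\\ \operatorname{Im}z_j&\operatorname{Re}z_j\end{pmatrix},\qquad z_j\in Z.$$
Every such matrix lies in $\mathcal J(\kappa,\alpha,0)$. We choose the nodes by the usual duality argument for normal matrices; compare [12].

**Lemma 4.3.** *For each $m\ge1$ there are such a matrix $A$ and a real unit vector $v$ with $\rho_m(0)\ge\exp(-4\eta^2m/\kappa)$.*

**Proof.** Let $s$ have degree at most $m$, with $|s|\le1$ on $Z$. We claim that
$$\log|s(0)|\le4\eta^2m/\kappa.\tag{10}$$
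By (8), $\log|s|\le2.6\,m/\kappa$ for $|z|\le2$. This proves (10) if $\alpha<1/2$.

Let $\alpha\ge1/2$, and let $g$ be the Green function of the complement of $Z_0$ with pole at infinity. An arc of the unit circle of length $4\theta$ has logarithmic capacity $\sin\theta$, and its preimage under $z^2$ has capacity $\sqrt{\sin\theta}$ [18]. So $Z_0$ has capacity $\sqrt\alpha$. Its equilibrium measure lies on the unit circle, which gives
$$g(0)=-\log\sqrt\alpha\le\eta^2/(4\alpha^2)\le\eta^2 .$$
Also $g\ge\log2$ on $|z|=2$. The maximum principle on $\{|z|<2\}\setminus Z_0$ yields $\log|s(0)|\le2.6\,m\,g(0)/(\kappa\log2)$, and (10) follows.

Represent $\Lambda(s)=s(0)$ as in (9), with $W=\sum_j|w_j|\le e^{4\eta^2m/\kappa}$. Use these nodes in $A$, and let the $j$-th block of $v$ be $(\sqrt{|w_j|/W},0)$. For real $s$ with $s(0)=1$, the Cauchy-Schwarz inequality gives
$$1\le\sum_j|w_j||s(z_j)|\le W\|s(A)v\|.\qquad∎$$

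We can now state the main result.

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. For $\kappa\ge2$, $0\le\alpha<1$, $r\ge0$ and $0<\varepsilon\le1/2$,*
$$c\,\kappa\Big(\frac r\eta+\frac{\log(1/\varepsilon)}{\eta^2}\Big)\le N_\varepsilon\le C\,\kappa\Big(\frac r\eta+\frac{\log(1/\varepsilon)}{\eta^2}\Big).$$
*If $r\ge1$, then also*
$$c\,\frac{\kappa r}\eta\le N_{\rm des}\le C\,\frac{\kappa r}\eta .$$
*Both upper bounds are attained by GMRES.*

**Proof.** The $m$-th GMRES iterate $d$ costs $m$ evaluations, so Theorem 3.2(i) gives the upper bound on $N_\varepsilon$. The vector $Jd$ is the projection of $b$ onto $J\mathcal K_m$. For $m$ as in Theorem 3.2(ii), it is nonzero and
$$-\nabla f(0)^Td=\|Jd\|^2\ge\sqrt{\eta/8}\,\|d\| .$$
This gives the upper bound on $N_{\rm des}$.

For $r\ge1$, Lemmas 4.1 and 4.2 with $N=M-1$ show that both costs are at least $\kappa r/(288\eta)$.

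For all $r\ge0$, Lemmas 4.1 and 4.3 with $N=N_\varepsilon$ and $m=N+1$ give $\varepsilon\ge\exp(-4\eta^2(N_\varepsilon+1)/\kappa)$. Moreover $N_\varepsilon\ge1$, by Lemma 4.1 applied to $e_1$ and the matrix that interchanges $e_1$ and $e_2$. Hence $N_\varepsilon\ge\kappa\log(1/\varepsilon)/(8\eta^2)$. The larger of the two lower bounds on $N_\varepsilon$ is at least half their sum. ∎

For $\alpha=0$ and $r=1$, Problem 1 has $h=2$, and $A$ differs from a symmetric matrix only in its first row. So altering one equation, in orthonormal coordinates unknown to the method, raises the cost of a descent direction from one evaluation to at least $\kappa/36$.

For $r\ge1$, the theorem also shows that the number of differences per direction in Theorem 3.3 has the least possible order. It does not determine $N_{\rm des}$ for $r=0$, nor the total cost of solving a nonlinear equation.

## 5. Equations with an unknown scaling

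Multiplying the equations by nonzero constants preserves the solutions but destroys symmetry. The resulting skew-symmetric part may have both large norm and large rank. A few random evaluations can, however, reduce the problem to one of low rank.

**Theorem 5.1.** *Let $\mathcal D$ be a known linear space of real $n\times n$ matrices, of dimension $k$. Let $F(x)=Jx-b$ with $\|J\|\le\kappa$, $\|J^{-1}\|\le1$ and $\|b\|=1$. Suppose that $DJ$ is symmetric for some unknown $D\in\mathcal D$ with $\|D\|\le\chi$ and $\|D^{-1}\|\le1$, where $\kappa$ and $\chi$ are known. For $0<\varepsilon\le1/2$, a randomized method finds $x$ with $\|F(x)\|\le\varepsilon$, with probability one, in*
$$O\big(\sqrt{\chi\kappa k}+\chi\kappa\log(\chi/\varepsilon)\big)$$
*evaluations.*

**Proof.** Put $s=\lceil2\sqrt{\chi\kappa k}\,\rceil$ and $t_0=\lceil2k/s\rceil\le s$. Draw independent Gaussian $n\times s$ matrices $X$ and $Y$, and compute $JX$ and $JY$ with $2s$ evaluations. Choose any $\hat D\in\mathcal D$ with
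$$\|\hat D\|\le\chi,\qquad\|\hat D^{-1}\|\le1,\qquad X^T(\hat DJ-J^T\hat D^T)Y=0 .$$
These conditions involve only known data, and $D$ satisfies them.

The matrices $EJ-J^TE^T$ with $E\in\mathcal D$ form a linear space $\mathcal S$ of dimension at most $k$. Fix $K\in\mathcal S$ of rank $p\ge t_0$. For $0\le t\le\min\{p,s\}$, the matrices $Y$ with $\operatorname{rank}KY=t$ form a set of codimension $(p-t)(s-t)$. For each of them, $X^TKY=0$ imposes $ts$ independent conditions on $X$.

If $t\ge t_0$, the total codimension is at least $t_0s$. If $t<t_0$, it is at least
$$(t_0-t)(s-t)+ts=t_0s-t(t_0-t)\ge\tfrac34t_0s .$$
In both cases it exceeds $k$. So the semialgebraic set of triples $(K,X,Y)$ with $K\in\mathcal S$, $\operatorname{rank}K\ge t_0$ and $X^TKY=0$ has dimension below $2ns$. Its projection to the pairs $(X,Y)$ has measure zero.

Almost surely, therefore, the skew-symmetric part of $\hat DJ$ has rank below $2k/s$, and $\hat DJ\in\mathcal J(\chi\kappa,0,\lfloor k/s\rfloor)$. By Theorem 3.2(i), GMRES solves $\hat DJx=\hat Db$ to relative residual $\varepsilon/\chi$ in $O(\chi\kappa(k/s+\log(\chi/\varepsilon)))$ further evaluations. Then $\|F(x)\|\le\|\hat DF(x)\|\le\varepsilon$. ∎

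For diagonal scalings with entries of either sign, $k=n$. The cost is then $O(\sqrt n)$ for fixed $\chi,\kappa,\varepsilon$.

The exponent of $k$ cannot be lowered in general. If $\mathcal D$ contains all matrices, then $k=n^2$ and every orthogonal $J$ is admissible with $\chi=\kappa=1$. By [9, Theorem 1.2], reaching $\varepsilon=1/2$ with probability $2/3$ on such systems takes at least $n/2$ evaluations for large $n$. We do not claim that $\sqrt n$ is optimal for diagonal scalings, or that $\hat D$ can be found with little arithmetic.
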